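# A Short Proof of the Null Limit of the Sup IVX-Wald Break Test in Quantile Predictive Regression Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the main theorem of Katsouris (2023a), the null limit of the sup IVX-Wald statistic with local unit root or mildly integrated regressors. The proof rests on a partial fraction, a summation by parts and an exact matrix identity. It uses no earlier result on IVX estimation. Once the statistic is divided by the score variance, we recover the printed limit for any number of mildly integrated regressors and for one local unit root regressor. For several local unit root regressors the printed formula is false in general, and we prove the corrected one.

**Notation and Abbreviations**

| Symbol | Meaning |
|---|---|
| $\lvert\cdot\rvert$, $\lVert\cdot\rVert_2$ | Euclidean norm, $L^2$ norm |
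| $\Delta g_t$ | $g_t-g_{t-1}$ |
| $\Rightarrow$ | weak convergence, in $\mathcal D[0,1]$ for processes |
| LUR, MI | local unit root, mildly integrated |
| mds, UI | martingale difference sequence, uniformly integrable |

- **Research Objective:** To derive the limit of the sup IVX-Wald statistic directly from martingale limit theory.
- **Research Contributions:** One lemma on a first-order autoregression serves all degrees of persistence. No limit theory for the subsample estimators is needed.
- **Research Findings:** The limit is a Brownian bridge functional under MI. Under LUR it also involves an independent Ornstein–Uhlenbeck process.

## 1 Introduction

Katsouris (2023a) tests for a break in a quantile predictive regression by comparing IVX estimators on the two sides of each candidate date. His Theorem 1 gives the null limit of the largest Wald statistic. His argument finds the limits of two estimators and two sandwich matrices and then combines them. The functional limits it needs are supported by references to full-sample IVX theory. It also inverts subsample limit matrices that can be singular (Remark 2).

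We replace both this argument and the IVX theory behind it by three observations.

1. By a partial fraction, the instrument is a linear combination of two autoregressions, up to a bounded remainder. The less persistent one dominates, whether it comes from the regressor or from the filter.
2. The difference between regressor and instrument is predictable, and its increment is a multiple of the lagged instrument. One summation by parts therefore evaluates the instrument–regressor moment.
3. In every finite sample, the Wald statistic already has the algebraic form of its limit. Only the full-sample instrument–regressor moment has to be inverted.

Section 2 gives the setting, Section 3 the results and Section 4 the conclusion. Proofs are in the Appendix, where Theorem 1 occupies Sections 5.1.1–5.1.4. Proposition 2 and Corollary 1 are supplements that its proof does not use.

### 1.1 Literature Review

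Firstly, sup-Wald break tests are due to Andrews (1993), and Qu (2008) developed them for regression quantiles. Hoga (2024) treats predictive quantile regressions with stationary or MI regressors, but not LUR regressors. The statistic studied here and the form of its limit come from Katsouris (2023a). Katsouris (2023b) considers the conditional mean version.

Secondly, the IVX instrument and the full-sample version of Proposition 1 are due to Phillips and Magdalinos (2009). So are the approximation of the instrument by the less persistent autoregression and the proof of independence through a vanishing covariation. See also Kostakis et al. (2015), Magdalinos and Petrova (2025) and, for quantiles, Lee (2016). The closest subsample IVX theory is that of Demetrescu et al. (2023), who test for episodes of predictability.

Lastly, our individual devices are classical. Squaring the recursion in Lemma 1 follows Phillips and Magdalinos (2007), and the martingale approximation in Lemma 2 is that of Phillips and Solo (1992). Lemma 3 is an instance of the equality of Wald and score statistics in linear moment models (Newey and West, 1987). Corollary 1 uses the monotonicity argument of Bickel (1975). Our contribution is the short route through these devices and the correction of the limit.

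## 2 Econometric Environment and Testing Problem

### 2.1 Econometric Model and Assumptions

Fix $\tau\in(0,1)$ and a filtration $(\mathcal F_t)$. The adapted observations satisfy
$$
y_t=\alpha+\beta'x_{t-1}+u_t(\tau),\qquad x_t=\Phi x_{t-1}+v_t,\qquad \Phi=I_p+C/n^{\gamma_x},
$$
where $\mathbb P(u_t(\tau)<0\mid\mathcal F_{t-1})=\tau$. The matrix $C$ is diagonal with negative diagonal entries, and either $\gamma_x=1$ (LUR) or $0<\gamma_x<1$ (MI). The initial value $x_0$ is square integrable and does not depend on $n$.

Let $\psi_\tau(u)=\tau-\mathbf 1\{u<0\}$. The quantile score $e_t=\psi_\tau(u_t(\tau))$ is a bounded mds with conditional variance $\sigma^2=\tau(1-\tau)$. We allow any $e_t$ satisfying the following assumption.

**Assumption 1.**

(i) $(e_t,\varepsilon_t')'$ is an mds with UI squares, $\mathbb E(e_t^2\mid\mathcal F_{t-1})=\sigma^2>0$ and $\mathbb E(\varepsilon_t\varepsilon_t'\mid\mathcal F_{t-1})=\Sigma_\varepsilon$.

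(ii) $\mathbb E(e_t\varepsilon_t\mid\mathcal F_{t-1})$ is constant or, more generally, stationary and ergodic.

(iii) $v_t=\sum_{j\ge0}\varphi_j\varepsilon_{t-j}$ with $\sum_j j|\varphi_j|<\infty$, and $\Omega=\varphi(1)\Sigma_\varepsilon\varphi(1)'>0$, where $\varphi(1)=\sum_j\varphi_j$.

This is the innovation structure of Katsouris (2023a, Section 2.1), with the regularity conditions left unspecified there written out. Theorem 1 will not need his density and higher moment conditions.

### 2.2 Estimation Methodology

Let $C_z$ be diagonal with negative diagonal entries, and let $\gamma_z\in(0,1)$ with $\gamma_z\ne\gamma_x$. The IVX instrument is
$$
z_t=Rz_{t-1}+\Delta x_t,\qquad z_0=0,\qquad R=I_p+C_z/n^{\gamma_z}.
$$
We take $n$ large enough that the diagonal entries of $\Phi$ and $R$ lie in $(0,1)$. Write $\bar x=n^{-1}\sum_{t\le n}x_{t-1}$. Set $\mu=1$ if the regressors are centred and $\mu=0$ otherwise, and put
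$$
M_k=\sum_{t\le k}z_{t-1}(x_{t-1}-\mu\bar x)',\qquad H_k=\sum_{t\le k}z_{t-1}z_{t-1}'.
$$
The subsample estimators of Katsouris (2023a, Section 3.4.2) have the closed form
$$
\hat\beta_1=M_k^{-1}\sum_{t\le k}z_{t-1}y_t^*,\qquad
\hat\beta_2=(M_n-M_k)^{-1}\sum_{k<t\le n}z_{t-1}y_t^*, \tag{2.1}
$$
where $y_t^*$ is a working response with the intercept removed.

### 2.3 Testing Hypotheses

The alternative is a change in $\beta$ at $k=\lfloor n\lambda\rfloor$ for some $\lambda\in\Lambda=[\eta,1-\eta]$, where $0<\eta<1/2$. Under the null hypothesis,
$$
y_t^*=\beta'(x_{t-1}-\mu\bar x)+e_t+\delta_n,\qquad \delta_n=O_{\mathbb P}(n^{-1/2}), \tag{2.2}
$$
where $\delta_n$ is the error made in removing the intercept.

With the quantile score as $e_t$, this is the response used in the proof of Katsouris (2023a, Section 7.1.8). With a mean regression error as $e_t$, it covers $y_t^*=y_t-\bar y$ and $\mu=1$. Corollary 1 treats estimated quantile scores. The results concern (2.1), not subsample minimisers of the nonconvex criterion of Lee (2016).

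## 3 Testing for structural break for a fixed quantile level

Assumption 1 is in force throughout. All order symbols are uniform over time indices up to $n$. For example, $g_k=o_{\mathbb P}(n)$ means $\max_{k\le n}|g_k|=o_{\mathbb P}(n)$.

### 3.1 Preliminary Setting

Let $m=n^{\gamma_x\wedge\gamma_z}$ and $N=n^{\gamma_x\vee\gamma_z}$, so that $m\to\infty$, $m=o(N)$ and $N\le n$. Of the two matrices $\Phi$ and $R$, let $A=I-K/m$ be the one with the smaller exponent and $A_*=I-K_*/N$ the other. With $\xi_t=\varphi(1)\varepsilon_t$, define
$$
a_t=Aa_{t-1}+\xi_t,\qquad b_t=A_*b_{t-1}+\xi_t,\qquad a_0=b_0=0.
$$
Orthogonality of the $\xi_t$ gives $\|a_t\|_2=O(\sqrt m)$ and $\|b_t\|_2=O(\sqrt N)$. Put
$$
\Pi_k=\sum_{t\le k}a_{t-1}a_{t-1}',\qquad V=\int_0^\infty e^{-rK}\Omega e^{-rK}dr=\Big[\frac{\Omega_{ij}}{K_{ii}+K_{jj}}\Big]>0.
$$
Let $W$ and $B$ be independent $p$-dimensional Brownian motions with covariance matrices $I$ and $\Omega$.

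**Lemma 1.**

(i) $\Pi_k=kmV+o_{\mathbb P}(nm)$, $\ a_k=o_{\mathbb P}(\sqrt n)$ and $\sum_{t\le k}a_{t-1}=o_{\mathbb P}(n\sqrt m)$.

(ii) As processes in $\lambda$,
$$
\Big(\frac1{\sqrt{nm}}\sum_{t\le n\lambda}a_{t-1}e_t,\ \frac1{\sqrt n}\sum_{t\le n\lambda}\xi_t\Big)\Rightarrow\big(\sigma V^{1/2}W(\lambda),\,B(\lambda)\big).
$$

Call a sequence $g_t$ *negligible* if $\|g_t\|_2=O(1)$ and $g_t=o_{\mathbb P}(\sqrt n)$. Let $x_t^\circ$ be whichever of $a_t$ and $b_t$ has autoregressive matrix $\Phi$.

**Lemma 2.** The sequence $r_t=x_t-x_t^\circ$ is negligible. Moreover,
$$
\|z_t-a_t\|_2=o(\sqrt m),\qquad z_t=o_{\mathbb P}(\sqrt n),\qquad b_t=O_{\mathbb P}(\sqrt n).
$$

### 3.2 Invariance principles for partial sum processes

Let $S_k=\sum_{t\le k}z_{t-1}(e_t+\delta_n)$. Let $J$ solve $dJ=CJ\,dr+dB$ with $J(0)=0$, and define
$$
J^\mu=J-\mu\int_0^1J(r)\,dr,\qquad G(\lambda)=\lambda\Omega+\int_0^\lambda dJ(r)\,J^\mu(r)'.
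$$

**Proposition 1.** With $k=\lfloor n\lambda\rfloor$,
$$
\Big(\frac{S_k}{\sqrt{nm}},\ \frac{H_k}{nm},\ \frac{M_k}{nm}\Big)\Rightarrow\big(\sigma V^{1/2}W(\lambda),\ \lambda V,\ \Gamma(\lambda)\big).
$$
Under MI, $\Gamma(\lambda)=\lambda\Gamma(1)$ is nonrandom. Under LUR, $\Gamma(\lambda)=-C_z^{-1}G(\lambda)$. In both cases $\Gamma(1)$ is almost surely invertible.

### 3.3 Test Statistics

Let $\hat\sigma^2\to\sigma^2$ in probability. For the quantile score, take $\hat\sigma^2=\tau(1-\tau)$. Define
$$
Q_1=M_k^{-1}H_k(M_k')^{-1},\qquad Q_2=(M_n-M_k)^{-1}(H_n-H_k)(M_n'-M_k')^{-1},
$$
$$
\mathcal W_n(k)=\hat\sigma^{-2}(\hat\beta_1-\hat\beta_2)'(Q_1+Q_2)^{-1}(\hat\beta_1-\hat\beta_2),\qquad
\mathcal{SW}_n=\sup_{\lambda\in\Lambda}\mathcal W_n(\lfloor n\lambda\rfloor).
$$

**Lemma 3.** Let $P_k=M_kM_n^{-1}$. Under (2.2), whenever the inverses exist,
$$
\hat\sigma^2\mathcal W_n(k)=(S_k-P_kS_n)'\big[(I-P_k)H_k(I-P_k)'+P_k(H_n-H_k)P_k'\big]^{-1}(S_k-P_kS_n). \tag{3.1}
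$$

If a subsample matrix is singular, so that (2.1) is undefined, we take (3.1) as the definition of $\mathcal W_n(k)$.

### 3.4 Asymptotic Theory

**Theorem 1.** Under Assumption 1 and the null hypothesis (2.2),
$$
\mathcal{SW}_n\Rightarrow\sup_{\lambda\in\Lambda}\Delta_0(\lambda)'\Sigma_0(\lambda)^{-1}\Delta_0(\lambda),
$$
where
$$
\begin{aligned}
\Delta_0(\lambda)&=W(\lambda)-\Psi(\lambda)W(1),\\
\Sigma_0(\lambda)&=\lambda(I-\Psi(\lambda))(I-\Psi(\lambda))'+(1-\lambda)\Psi(\lambda)\Psi(\lambda)',
\end{aligned}
$$
and, with $U=C_zV^{1/2}$,
$$
\Psi(\lambda)=\begin{cases}U^{-1}G(\lambda)G(1)^{-1}U,&\gamma_x=1,\\ \lambda I,&0<\gamma_x<1.\end{cases}
$$

**Remark 1.** The statement printed in Katsouris (2023a) uses the demeaned process, which is our case $\mu=1$. It differs from Theorem 1 in two respects.

First, it omits the division by $\tau(1-\tau)$, although that factor appears in its derivation.

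Second, under LUR it has
$$
\Psi^\flat(\lambda)=\Big(\lambda\Omega+\int_0^\lambda J^\mu dJ'\Big)\Big(\Omega+\int_0^1J^\mu dJ'\Big)^{-1}
$$
in place of $\Psi(\lambda)$. The two coincide when $p=1$. Proposition 2 shows that a correction is needed in general.

**Proposition 2.** For $p=2$ and $\gamma_x=1$, Theorem 1 becomes false if $\Psi$ is replaced by $\Psi^\flat$.

**Remark 2.** For $p=1$ and $\mu=0$, Itô's formula gives
$$
2\{G(1)-G(\lambda)\}=(1-\lambda)\Omega+J(1)^2-J(\lambda)^2.
$$
This changes sign on $\Lambda$ with positive probability. The continuous mapping theorem therefore cannot be applied to $\hat\beta_2$ uniformly in $\lambda$. Identity (3.1) avoids the problem.

Theorem 1 extends to estimated quantile scores under a density condition.

**Assumption 2.** Given $\mathcal F_{t-1}$, the error $u_t(\tau)$ has a density $f_t$. These densities are uniformly bounded, and $|f_t(s)-f_t(0)|\le\omega(s)$ for a bounded nonrandom function $\omega$ with $\omega(s)\to0$ as $s\to0$. The sequence $f_t(0)$ is stationary, and its averages converge in probability to a constant $f$.

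**Corollary 1.** Let Assumptions 1 and 2 hold with $e_t=\psi_\tau(u_t(\tau))$. Suppose that $\tilde\alpha-\alpha=O_{\mathbb P}(n^{-1/2})$ and $\tilde\beta-\beta=O_{\mathbb P}(n^{-(1+\gamma_x)/2})$. For any $\hat f>0$, set
$$
y_t^*=\tilde\beta'(x_{t-1}-\mu\bar x)+\psi_\tau(y_t-\tilde\alpha-\tilde\beta'x_{t-1})/\hat f,\qquad \hat\sigma^2=\tau(1-\tau)/\hat f^2.
$$
Then $\mathcal{SW}_n$ does not depend on $\hat f$ and has the limit in Theorem 1.

The assumed rates are those of ordinary quantile regression (Lee, 2016, Theorem 2.1). With this response, (2.1) defines one-step IVX quantile estimators.

## 4 Conclusion

The null limit of the sup IVX-Wald statistic follows from martingale limit theory for one autoregression and three exact identities. The argument covers every dimension, every $\gamma_x\in(0,1]$ and every $\gamma_z\in(0,1)$ different from $\gamma_x$. With several LUR regressors, critical values should be based on $\Psi$ rather than $\Psi^\flat$.

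## 5 APPENDIX

### 5.1 Proofs of asymptotic theory results

The general facts (F1)–(F4) are stated in Section 5.2.

#### 5.1.1 Proof of Lemma 1

**Part (i).** Let $Y_k=\sum_{t\le k}a_{t-1}\xi_t'$. By Doob's inequality, $Y_k=O_{\mathbb P}(\sqrt{nm})$. Squaring the recursion for $a_t$, summing and using (F3), we get
$$
\Pi_k-A\Pi_kA+a_ka_k'=AY_k+Y_k'A+\sum_{t\le k}\xi_t\xi_t'=k\Omega+o_{\mathbb P}(n). \tag{5.1}
$$
The $(i,j)$ entry of $\Pi_k-A\Pi_kA$ is $(K_{ii}+K_{jj}+o(1))(\Pi_k)_{ij}/m$. Since $\mathbb E|a_k|^2=O(m)=o(n)$, it follows that $\Pi_{\lfloor n\lambda\rfloor}/(nm)\to\lambda V$ in probability for each $\lambda$.

The matrices $\Pi_k$ increase with $k$ and the limit is continuous, so the convergence is uniform. Substituting this back into (5.1) gives $a_ka_k'=o_{\mathbb P}(n)$ uniformly. Finally,
$$
\sum_{t\le k}a_{t-1}=mK^{-1}\Big(\sum_{t\le k}\xi_t-a_k\Big)=O_{\mathbb P}(m\sqrt n)=o_{\mathbb P}(n\sqrt m).
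$$

**Part (ii).** We apply (F1) to the mds $(a_{t-1}e_t/\sqrt m,\ \xi_t)$. By (F3), the variables $X_t=|a_{t-1}|^2/m$ are UI. So are $X_te_t^2$, because
$$
\mathbb E\big[X_te_t^2\mathbf 1\{X_te_t^2>L_1L_2\}\big]\le\sigma^2\mathbb E\big[X_t\mathbf 1\{X_t>L_1\}\big]+L_1\mathbb E\big[e_t^2\mathbf 1\{e_t^2>L_2\}\big],
$$
and we may take first $L_1$ and then $L_2$ large.

The diagonal blocks of the normalised conditional covariance converge to $\lambda\sigma^2V$ and $\lambda\Omega$. The off-diagonal block is
$$
\frac1{n\sqrt m}\sum_{t\le n\lambda}a_{t-1}\rho_t',\qquad \rho_t=\mathbb E(e_t\xi_t\mid\mathcal F_{t-1}).
$$
For constant $\rho_t$, it vanishes by Part (i). In general, $\rho_t$ is bounded by Cauchy–Schwarz and $\|\Delta a_t\|_2=O(1)$, so (F4) lets us replace $\rho_t$ by its mean. The limiting Brownian motions are therefore independent. ∎

#### 5.1.2 Proof of Lemma 2

For a diagonal matrix $Q$ with diagonal entries in $(0,1)$, put $(T_Qg)_0=0$ and
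$$
(T_Qg)_t=\sum_{j=1}^tQ^{t-j}\Delta g_j=g_t-Q^{t-1}g_0-\sum_{j=1}^{t-1}(I-Q)Q^{t-1-j}g_j.
$$
In each coordinate this is $g_t$ minus a weighted average of earlier values. Hence $T_Q$ preserves negligibility. Applying $T_{A_*}$ to the partial sums of $\xi_t$ also shows that $b_t=O_{\mathbb P}(\sqrt n)$.

Write $v_t=\xi_t-\Delta\tilde\varepsilon_t$, where $\tilde\varepsilon_t=\sum_{j\ge0}(\sum_{i>j}\varphi_i)\varepsilon_{t-j}$. The coefficients are absolutely summable, so $\tilde\varepsilon_t$ has UI squares and is negligible. Therefore $r_t=\Phi^tx_0-(T_\Phi\tilde\varepsilon)_t$ and $T_Rr$ are negligible.

Now $z=T_Rx^\circ+T_Rr$. With $L$ the lag operator, the filter taking $(\xi_t)_{t\ge1}$ to $T_Rx^\circ$ is
$$
\frac{1-L}{(I-RL)(I-\Phi L)}=\frac{I+D}{I-AL}-\frac{D}{I-A_*L},\qquad D=\frac{I-A_*}{A_*-A}=O(m/N).
$$
All matrices here are diagonal, so the fractions are unambiguous. Thus
$$
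z_t=a_t+D(a_t-b_t)+(T_Rr)_t.
$$
It follows that $\|z_t-a_t\|_2=O(m/\sqrt N+1)=o(\sqrt m)$. Each of the three terms on the right is $o_{\mathbb P}(\sqrt n)$, and so is $z_t$. ∎

#### 5.1.3 Proof of Proposition 1

**Step 1: $S_k$ and $H_k$.** Lemmas 1(i) and 2, with Cauchy–Schwarz, give
$$
H_k=\Pi_k+o_{\mathbb P}(nm),\qquad \sum_{t\le k}z_{t-1}=o_{\mathbb P}(n\sqrt m). \tag{5.2}
$$
By Doob's inequality and (5.2), $S_k=\sum_{t\le k}a_{t-1}e_t+o_{\mathbb P}(\sqrt{nm})$. Lemma 1 now gives the first two limits, jointly with $B_n(\lambda):=n^{-1/2}\sum_{t\le n\lambda}\xi_t\Rightarrow B(\lambda)$.

**Step 2: $M_k$ when $\gamma_x<\gamma_z$.** Both $x_t$ and $z_t$ are within $o(\sqrt m)$ of $a_t$ in $L^2$, and $\bar x=O_{\mathbb P}(\sqrt m)$. With (5.2), this gives $M_k=\Pi_k+o_{\mathbb P}(nm)$. Hence $\Gamma(\lambda)=\lambda V$.

**Step 3: $M_k$ when $\gamma_z<\gamma_x$.** Now $x_t=b_t+r_t$ and $K=-C_z$. Let $s_t=x_t-z_t$. The recursion for $z_t$ says that
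$$
s_t=x_{t-1}-Rz_{t-1},\qquad \Delta s_t=Kz_{t-1}/m.
$$
Since $\sum_{t\le k}z_{t-1}r_{t-1}'=O_{\mathbb P}(n\sqrt m)$, summation by parts gives
$$
\frac KmM_k=s_kb_k'-\sum_{t\le k}s_t\Delta b_t'-\mu(s_k-x_0)\bar x'+o_{\mathbb P}(n).
$$

We now replace $s$ by $b$. For the boundary terms, $s_k-b_k=r_k-z_k=o_{\mathbb P}(\sqrt n)$. For the sum, $s_t-b_{t-1}=r_{t-1}-Rz_{t-1}$ is $\mathcal F_{t-1}$-measurable with $L^2$ norm $O(\sqrt m)$. As $\Delta b_t=\xi_t+Cb_{t-1}/N$, the inequalities of Doob and Cauchy–Schwarz give
$$
\sum_{t\le k}(s_t-b_{t-1})\Delta b_t'=O_{\mathbb P}(\sqrt{nm})+O_{\mathbb P}(n\sqrt{m/N})=o_{\mathbb P}(n).
$$
With $\bar b=n^{-1}\sum_{t\le n}b_{t-1}$, we obtain
$$
\frac{KM_k}{nm}=\frac{b_k(b_k-\mu\bar b)'}{n}-\frac1n\sum_{t\le k}b_{t-1}\xi_t'-\frac1{nN}\sum_{t\le k}b_{t-1}b_{t-1}'C+o_{\mathbb P}(1). \tag{5.3}
$$

*Mildly integrated.* Since $N=o(n)$, Lemma 1(i) applies equally to $b_t$, with $N$ in place of $m$ and $V_x=\int_0^\infty e^{rC}\Omega e^{rC}dr$ in place of $V$. The first term of (5.3) vanishes, and the second is $O_{\mathbb P}(\sqrt{N/n})$. Hence $\Gamma(\lambda)=\lambda C_z^{-1}V_xC$, and $\Gamma(1)$ is invertible.

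*Local unit root.* The process $J_n(\lambda)=b_{\lfloor n\lambda\rfloor}/\sqrt n$ satisfies
$$
J_n(\lambda)=B_n(\lambda)+C\int_0^\lambda J_n(r)\,dr+o_{\mathbb P}(1)
$$
uniformly. The solution of this linear equation depends continuously on its input, so $J_n\Rightarrow J$ jointly with the limits of Step 1. By (F2) and Itô's formula, (5.3) converges jointly to
$$
J(\lambda)J^\mu(\lambda)'-\int_0^\lambda J\,dJ'=G(\lambda).
$$

**Step 4: $G(1)$ is almost surely invertible.** Let $h(r)=(r^2,\dots,r^{p+1})'$ and $g=\dot h-Ch$, and put
$$
\zeta=\int_0^1g'\Omega^{-1}dB\Big/\int_0^1g'\Omega^{-1}g\,dr.
$$
The process $B^\circ(r)=B(r)-\zeta\int_0^rg$ is uncorrelated with the Gaussian variable $\zeta$, hence independent of it. Also $J-\zeta h$ is a function of $B^\circ$.

Given $B^\circ$, therefore, $\det G(1)$ is a polynomial in $\zeta$. Its coefficient of $\zeta^{2p}$ is the determinant of $\int_0^1\dot h\,(h-\mu\int_0^1h)'dr$. For $2\le i,j\le p+1$, this matrix has entries
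$$
\frac{i}{i+j}\quad(\mu=0),\qquad \frac{(i-1)\,j}{(i+j)(j+1)}\quad(\mu=1).
$$
Both are nonzero row and column rescalings of $[1/(i+j)]$, which is the Gram matrix of linearly independent monomials in $L^2([0,1],dr/r)$. The polynomial is thus nonzero, and $\zeta$ almost surely avoids its roots. ∎

#### 5.1.4 Proofs of Lemma 3 and Theorem 1

*Proof of Lemma 3.* The matrix $E=(I-P_k)M_k=P_k(M_n-M_k)$ is invertible. By (2.2),
$$
\hat\beta_1-\hat\beta_2=M_k^{-1}S_k-(M_n-M_k)^{-1}(S_n-S_k).
$$
Hence $E(\hat\beta_1-\hat\beta_2)=S_k-P_kS_n$, and $E(Q_1+Q_2)E'$ is the matrix in brackets in (3.1). The factor $E$ cancels from the quadratic form. ∎

*Proof of Theorem 1.* By Proposition 1,
$$
P_{\lfloor n\lambda\rfloor}\Rightarrow\Gamma(\lambda)\Gamma(1)^{-1}=V^{1/2}\Psi(\lambda)V^{-1/2}.
$$
Divide the vector in (3.1) by $\sqrt{nm}$ and the matrix in brackets by $nm$. They converge jointly to the continuous processes $\sigma V^{1/2}\Delta_0$ and $V^{1/2}\Sigma_0V^{1/2}$.

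For $\lambda\in\Lambda$ and any vector $w$,
$$
w'\Sigma_0(\lambda)w\ge\eta\big(|w-\Psi(\lambda)'w|^2+|\Psi(\lambda)'w|^2\big)\ge\eta|w|^2/2.
$$
So, with probability tending to one, (3.1) is defined at every candidate date, and the continuous mapping theorem applies to its supremum. The factors $\sigma V^{1/2}$ cancel, which leaves the stated limit. ∎

#### 5.1.5 Proof of Proposition 2

Let $F(\lambda,P)$ be the quadratic form in Theorem 1 with $P$ in place of $\Psi(\lambda)$. It is continuous in $(\lambda,P)$. For a matrix function $P$, write $T(P)=\sup_\Lambda F(\lambda,P(\lambda))$.

Take $\Omega=I$, $C=\operatorname{diag}(-1,-c)$ and $D_c=\operatorname{diag}(\sqrt c,1)$. Replacing $x_t$ by $D_cx_t$ leaves (3.1) unchanged, but turns $\Psi^\flat$ into $D_c\Psi^\flat D_c^{-1}$. If the printed formula held, $T(\Psi^\flat)$ and $T(D_c\Psi^\flat D_c^{-1})$ would have the same law for every $c$. We let $c\to\infty$ with $(W,B)$ fixed.

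The process $J_1$ does not depend on $c$. We have $\sup|J_2|\to0$ by uniform continuity of $B_2$. Since $\mathbb EJ_2(r)^2\le1/(2c)$, Doob's inequality gives $\sup_\lambda|\int_0^\lambda J_2\,dJ_1|=O_{\mathbb P}(c^{-1/2})$.

Let $g_{ij}$ be the entries of $G'$. Integration by parts shows that $G(\lambda)'\to\operatorname{diag}(g_{11}(\lambda),\lambda/2)$ uniformly in probability, and that
$$
g_{12}(\lambda)=J_1^\mu(\lambda)J_2(\lambda)-\int_0^\lambda J_2\,dJ_1.
$$
By Step 4 above, $g_{11}(1)\ne0$ almost surely. Hence $\Psi^\flat\to P^{(0)}$ uniformly and $T(\Psi^\flat)\to T(P^{(0)})$, both in probability, where
$$
P^{(s)}(\lambda)=\begin{pmatrix}q(\lambda)&s\\0&\lambda\end{pmatrix},\qquad q(\lambda)=\frac{g_{11}(\lambda)}{g_{11}(1)}.
$$

Three entries of $D_c\Psi^\flat D_c^{-1}$ also converge to those of $P^{(0)}$. Its upper right entry is, uniformly in $\lambda$,
$$
\sqrt c\,\frac{g_{12}(\lambda)g_{11}(1)-g_{11}(\lambda)g_{12}(1)}{\det G(1)}=(2+o_{\mathbb P}(1))\,J_1^\mu(\lambda)\sqrt c\,J_2(\lambda)+O_{\mathbb P}(1).
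$$
At finitely many distinct positive times, the values of $\sqrt cJ_2$ converge to independent $\mathcal N(0,1/2)$ variables. The continuous process $J_1^\mu$ is independent of $J_2$ and vanishes identically on no interval. On each fixed subinterval of $\Lambda$, therefore, this entry has supremum tending to $+\infty$ and infimum tending to $-\infty$ in probability.

By continuity, it covers any fixed bounded range on that subinterval with probability tending to one. Taking a fine partition of $\Lambda$, we get
$$
T(D_c\Psi^\flat D_c^{-1})\ge\sup_{s\in\mathbb R}T(P^{(s)})-o_{\mathbb P}(1).
$$

With $Y=W_1(\lambda)-q(\lambda)W_1(1)$ and $\nu=\lambda(1-q(\lambda))^2+(1-\lambda)q(\lambda)^2$, direct calculation gives
$$
F(\lambda,P^{(s)}(\lambda))=\frac{(Y-sW_2(1))^2}{\nu+s^2}+\frac{(W_2(\lambda)-\lambda W_2(1))^2}{\lambda(1-\lambda)}.
$$
By Cauchy–Schwarz, the first term has supremum $Y^2/\nu+W_2(1)^2$ over $s$. Hence $\sup_sT(P^{(s)})=T(P^{(0)})+W_2(1)^2$, and the two laws differ for large $c$. ∎

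#### 5.1.6 Proof of Corollary 1

Let $\hat S_k=\sum_{t\le k}z_{t-1}\psi_\tau(y_t-\tilde\alpha-\tilde\beta'x_{t-1})$. The algebra of Lemma 3 gives (3.1) with $\hat S$ in place of $S$ and $\tau(1-\tau)$ in place of $\hat\sigma^2$, so $\hat f$ cancels. Since $M_k-P_kM_n=0$, it suffices to prove
$$
\hat S_k=\sum_{t\le k}z_{t-1}e_t-fM_k(\tilde\beta-\beta)+o_{\mathbb P}(\sqrt{nm}). \tag{5.4}
$$

Put $Z_t=z_{t-1}/\sqrt m$ and $w_t=(1,n^{-\gamma_x/2}x_{t-1}')'$. By Lemma 2 and (F3), both have UI squares, and their increments tend to zero in $L^2$. Define
$$
I_t(\theta)=\mathbf 1\{u_t(\tau)<\theta'w_t/\sqrt n\}-\mathbf 1\{u_t(\tau)<0\},
$$
$$
\mathcal R_k(\theta)=\frac1{\sqrt n}\sum_{t\le k}Z_t\big(I_t(\theta)-f\theta'w_t/\sqrt n\big).
$$

Fix $\theta$. The martingale part of $\mathcal R_k(\theta)$ has variance at most a constant times $\max_t\mathbb E[|Z_t|^2\min(1,|w_t|/\sqrt n)]$, which tends to zero. The predictable part is
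$$
\frac1n\sum_{t\le k}Z_t\,\theta'w_t\,(f_t(0)-f),
$$
up to an error whose maximum has mean at most $\max_t\mathbb E[|Z_t||\theta'w_t|\sup_{|s|\le|\theta'w_t|/\sqrt n}\omega(s)]\to0$. Doob's inequality and (F4) give $\mathcal R_k(\theta)=o_{\mathbb P}(1)$.

If $|\theta-\theta_0|\le\delta$, then
$$
|I_t(\theta)-I_t(\theta_0)|\le\mathbf 1\big\{|u_t(\tau)-\theta_0'w_t/\sqrt n|\le\delta|w_t|/\sqrt n\big\}.
$$
The density bound thus gives $\mathbb E\sup_{|\theta-\theta_0|\le\delta}\max_k|\mathcal R_k(\theta)-\mathcal R_k(\theta_0)|=O(\delta)$. For a finite net, split this bracket sum into its martingale and predictable parts. The martingale parts vanish as above. The predictable parts are all bounded by one constant times $\delta n^{-1}\sum_t|Z_t||w_t|$. Hence $\mathcal R_k(\theta)=o_{\mathbb P}(1)$ uniformly on bounded sets.

Substituting $\theta=\sqrt n\,(\tilde\alpha-\alpha,\ n^{\gamma_x/2}(\tilde\beta-\beta)')'=O_{\mathbb P}(1)$ gives (5.4) with the additional term
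$$
-f\big(\tilde\alpha-\alpha+\mu\bar x'(\tilde\beta-\beta)\big)\sum_{t\le k}z_{t-1}.
$$
The scalar factor is $O_{\mathbb P}(n^{-1/2})$, so this term is $o_{\mathbb P}(\sqrt{nm})$ by (5.2). ∎

### 5.2 Asymptotic results on martingales and stochastic integrals

We quote two general limit theorems and prove two elementary facts.

**(F1)** (Jacod and Shiryaev, 2003, Theorem VIII.3.33.) Let $\zeta_{nt}$ be a vector mds array with UI squares. Suppose that $n^{-1}\sum_{t\le n\lambda}\mathbb E(\zeta_{nt}\zeta_{nt}'\mid\mathcal F_{t-1})\to\lambda\Xi$ in probability for each $\lambda$, with $\Xi$ nonrandom. Then $n^{-1/2}\sum_{t\le n\lambda}\zeta_{nt}$ converges weakly to a Brownian motion with covariance $\Xi$. Uniform integrability supplies the Lindeberg condition.

**(F2)** (Kurtz and Protter, 1991, Theorem 2.2.) Let $X_n$ be adapted càdlàg processes, and let $B_n$ be martingales for the same filtrations with $\sup_n\mathbb E|B_n(1)|^2<\infty$. If $(X_n,B_n)\Rightarrow(X,B)$, then
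$$
\Big(X_n,B_n,\int_0^\cdot X_n(r-)\,dB_n(r)'\Big)\Rightarrow\Big(X,B,\int_0^\cdot X(r-)\,dB(r)'\Big).
$$

**(F3)** The partial sums of a UI mds are $o_{\mathbb P}(n)$. If an mds $\xi_t$ has UI squares, so does the family of sums $\sum_jc_j\xi_j$ with nonrandom matrices satisfying $\sum_j|c_j|^2\le1$.

*Proof.* Truncate and recentre conditionally. This writes the mds as a bounded mds plus an mds that is uniformly small in $L^1$, respectively $L^2$. For the bounded part, Doob's inequality gives partial sums of order $\sqrt n$, and Burkholder's inequality gives weighted sums bounded in $L^4$. The other part contributes arbitrarily little in $L^1$ after division by $n$, respectively in $L^2$. ∎

**(F4)** Let $g_t$ be a bounded stationary scalar sequence whose averages tend to zero in probability. Let $Y_{nt}$ be a UI array with $\max_t\mathbb E|\Delta Y_{nt}|\to0$. Then $\sum_{t\le k}Y_{nt}g_t=o_{\mathbb P}(n)$.

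*Proof.* Assume $|g_t|\le1$. Cut time into blocks of fixed length $\ell$ and freeze $Y_{nt}$ at the start of each block. This costs $o(n)$ in $L^1$. An incomplete block contributes at most $\ell\max_t|Y_{nt}|=o_{\mathbb P}(n)$. The absolute values of the complete block sums, added and divided by $n$, have mean at most
$$
L\,\mathbb E\Big|\ell^{-1}\sum_{t=1}^\ell g_t\Big|+\sup_{n,t}\mathbb E\big[|Y_{nt}|\mathbf 1\{|Y_{nt}|>L\}\big].
$$
Let $n$, $\ell$ and $L$ tend to infinity in that order. ∎
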